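\RequirePackage{amsmath,amssymb}
\documentclass[runningheads]{llncs}

\spnewtheorem{constructor}{Constructor}{\bfseries}{\itshape}
\newcommand{\D}{\mathcal D}
\newcommand{\Rk}{\mathrm{Rk}}
\newcommand{\word}{\mathrm{word}}
\newcommand{\order}{\mathrm{order}}
\newcommand{\ite}{\mathrm{ite}}
\newcommand{\cmp}{\mathrel{\triangleleft}}

\begin{document}

\title{Least Words for Proving the Soundness of Implicit Ranking Constructors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Least Words for Implicit Rankings}
\institute{}
\maketitle

\begin{abstract}
An implicit ranking is a pair of first-order formulas certifying that some
well-founded rank is conserved, or reduced, between two states. Lotan and
Shoham build implicit rankings with nine constructors, and prove each one sound
using a partial order designed for it. We give a simpler proof of their
soundness theorem. The five pointwise, permuted and lexicographic constructors
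share one ranking function: list the input ranks in every admissible order and
keep the lexicographically least word. One comparison of two words at their
first difference proves all five sound. The other four constructors need only
an indicator or a count of predecessors. As in the original theorem,
constructors that order the domain or aggregate over it require a finite
domain. The transpositions of the permuted constructor must be disjoint, as the
original text prescribes; we show that the weaker condition in its displayed
formula does not suffice.
\end{abstract}

\section{Introduction}

A liveness property says that a system eventually does what it is meant to do.
The classical way to establish one is to give each state a rank in a
well-founded set and to show that the rank keeps dropping while the goal is
postponed~\cite{turing,floyd}. Many useful ranks, such as sums over all the
machines in a network, cannot be written in first-order logic (FOL), which
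makes them hard to use with automatic solvers.

Lotan and Shoham~\cite{ls} address this with \emph{implicit rankings}: pairs of
formulas which imply that some rank is conserved or reduced, while leaving the
rank unnamed. A user assembles such formulas from a fixed collection of
constructors. The solver never checks that a rank exists, so the method rests on
the theorem that every constructor is sound~\cite[Theorem~1]{ls}.

The proof in~\cite[Appendix~C]{ls} gives each constructor a partial order that
mirrors its formulas. For the permuted constructor this is a quotient of a
function space. It is shown to be well-founded by tracking elements through an
infinite sequence of permutations and applying the pigeonhole principle. The
domain-lexicographic constructor needs a second argument about infinite
sequences, concerning a minimal index that is reduced infinitely often. Three
constructors also store the interpretation of an order formula inside the rank.

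We show that all of these steps can be dropped. Soundness only asks that the
formulas \emph{imply} a comparison of ranks, so nothing is lost by making more
ranks comparable. We therefore work with well-orders throughout. A nonempty set
of ranks then has a least element, and we can define a rank by minimizing over
the ways of listing its components. Minimization accounts both for permutations
of the components and for incomparable components.

\paragraph{Contributions.}
\begin{itemize}
\item We prove one comparison lemma for the \emph{least word} of a labelled
finite partial order (Section~\ref{sec:words}).
\item We derive the full soundness theorem of~\cite{ls}, with its original
finiteness assumptions, for arbitrary input rankings, tuples of variables and
partial orders that depend on the state (Section~\ref{sec:constructors}). The
only result used without proof is that a well-founded relation has an ordinal
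rank function.
\item The text of~\cite{ls} requires the transpositions of the permuted
constructor to be disjoint, but its displayed formula omits some of the
disequalities. We follow the text, and show that the constructor is unsound
without them (Appendix~\ref{app:disjoint}).
\end{itemize}
Section~\ref{sec:examples} illustrates the idea and Section~\ref{sec:prelims}
fixes notation. Sections~\ref{sec:words} and~\ref{sec:constructors} contain the
lemma and the ranking functions, and Section~\ref{sec:related} reviews earlier
work. Appendix~\ref{app:lin} covers the two linear sum constructors, and
Appendix~\ref{app:proofs} checks the ranking functions against the formulas.

\section{Motivating Examples}\label{sec:examples}

\begin{example}
In the ring protocol of~\cite[Example~1]{ls}, take four machines with local
ranks $(0,3,0,1)$. When the second machine hands its privilege to the third,
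the ranks become $(0,0,2,1)$. This is a pointwise reduction once the two
machines are swapped. To obtain a rank that ignores swaps, we list the machines
in the order that gives the lexicographically least word. This sorts the local
ranks, and the word drops from $(0,0,1,3)$ to $(0,0,1,2)$.
\end{example}

\begin{example}
Take a counter with cells $P,Q,R$, where $P$ is more significant than $R$ and
$Q$ is incomparable with both. A step that lowers $P$ may raise $R$, so the
values may go from $(2,1,0)$ to $(0,1,7)$. Sorting now fails, since
$(0,1,2)<(0,1,7)$. We therefore admit only the listings that put $P$ before
$R$, namely $PQR$, $PRQ$ and $QPR$. Before the step the best of these is $QPR$,
with word $(1,2,0)$. After the step \emph{the same listing} gives $(1,0,7)$,
which is smaller. The new minimum, $(0,1,7)$, is at least as small as that.
\end{example}

The general proof does the same thing: it takes the best listing for the higher
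state and reuses it for the lower state.

\section{Preliminaries}\label{sec:prelims}

\paragraph{First-Order Logic.}
We use the setting of~\cite{ls}: FOL with equality and if-then-else terms over a
signature $\Sigma$. An \emph{a-structure} over a nonempty domain $\D$ and
variables $\vec x$ is a pair $p=(s,v)$, where $s$ is a $\Sigma$-structure on
$\D$ and $v$ assigns elements of $\D$ to $\vec x$. We identify assignments with
tuples and write $\cdot$ for concatenation. For $b\in\{0,1\}$, let $\Sigma_b$
and $\vec x_b$ be disjoint copies of $\Sigma$ and $\vec x$. A subscript $b$ on
a formula or term replaces its symbols and parameters by these copies. A formula
over both copies is evaluated at a pair $(p_0,p_1)$ of a-structures with a
common domain, reading copy $b$ in $p_b=(s_b,v_b)$.

\paragraph{Well-Founded Orders.}
A partial order is \emph{well-founded} if it has no infinite strictly
decreasing sequence, and is a \emph{well-order} if it is also total. We use
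three standard facts.
\begin{description}
\item[(F1)] Every well-founded partial order has a strictly increasing map into
an ordinal, given by $\rho(a)=\sup\{\rho(b)+1\mid b<a\}$
\cite[Theorem~2.27]{jech}.
\item[(F2)] A finite product of well-orders, compared at the first differing
entry, is a well-order. Indeed, to find the least tuple of a nonempty set,
minimize the first entry, then the second, and so on. Tuples of ranks are always
compared in this way.
\item[(F3)] For a strict partial order $\prec$ on a finite set $Y$, let
$h_\prec(y)=|\{y'\mid y'\prec y\}|$. Then $y\prec z$ implies
$h_\prec(y)<h_\prec(z)$, because the predecessors of $z$ include those of $y$
and also $y$ itself.
\end{description}

\section{Expressing Aggregation by Least Words}\label{sec:words}

\subsection{Implicit Rankings}

\begin{definition}[Lotan and Shoham]
Let $\Rk=(\varphi_\le,\varphi_<)$ be a pair of formulas over
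$\Sigma_0\uplus\Sigma_1$ with free variables among $\vec x_0,\vec x_1$. A
\emph{ranking function} for $\Rk$ on $\D$ is a map $f$ from the a-structures
over $\D$ and $\vec x$ to a well-founded partial order such that
\[
(p_0,p_1)\models\varphi_\le\ \Rightarrow\ f(p_0)\le f(p_1),
\qquad
(p_0,p_1)\models\varphi_<\ \Rightarrow\ f(p_0)<f(p_1).
\]
The pair is an \emph{implicit ranking} with parameters $\vec x$ if it has a
ranking function on every domain, and an \emph{implicit ranking for finite
domains} if it has one on every finite domain.
\end{definition}

Composing $f$ with a strictly increasing map preserves both implications. By
(F1), any finitely many ranking functions may thus be assumed to take their
values in one ordinal $W$.

\subsection{Least Words}

Let $\prec$ be a strict partial order on a finite set $Y$ of size $n$. A
\emph{listing} is an enumeration $y_1,\dots,y_n$ of $Y$ in which $y_i\prec y_j$
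implies $i<j$. Listings exist: by (F3), it suffices to sort $Y$ by $h_\prec$.

\begin{definition}[Least Word]
For a well-order $W$ and a labelling $a\colon Y\to W$, let
\[
\word_\prec(a)=\min\bigl\{(a(y_1),\dots,a(y_n))\ \big|\
y_1,\dots,y_n\text{ is a listing}\bigr\}\ \in W^n .
\]
\end{definition}

\begin{lemma}\label{lem:word}
Let $a,b\colon Y\to W$ and let $\sigma$ be an automorphism of the finite order
$(Y,\prec)$. Suppose that every $y\in Y$ satisfies
\begin{equation}
a(y)\le b(\sigma y)\quad\text{or}\quad
a(y^*)<b(\sigma y^*)\ \text{ for some }y^*\prec y.
\tag{$*$}\label{eq:star}
\end{equation}
Then $\word_\prec(a)\le\word_\prec(b)$. The inequality is strict if
$a(y)<b(\sigma y)$ for some $y$.
\end{lemma}

\begin{proof}
Since $\sigma$ permutes the listings, some listing $y_1,\dots,y_n$ satisfies
$\word_\prec(b)=(b(\sigma y_1),\dots,b(\sigma y_n))$. Put
$w=(a(y_1),\dots,a(y_n))$, so that $\word_\prec(a)\le w$. If $a=b\circ\sigma$,
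then $w=\word_\prec(b)$. Otherwise take the least $i$ with
$a(y_i)\ne b(\sigma y_i)$. Every $y^*\prec y_i$ is listed earlier, so the second
alternative of~\eqref{eq:star} fails at $y_i$. Hence $a(y_i)<b(\sigma y_i)$, and
$w<\word_\prec(b)$. \qed
\end{proof}

\section{Ranking Functions for the Constructors}\label{sec:constructors}

We now recall the constructors of~\cite{ls} and give a ranking function for
each. Seven appear in this section, and Lin and DomLin appear in
Appendix~\ref{app:lin}. The \emph{finite-domain} constructors are Pos, DomPW,
DomPerm, DomLex and DomLin.

\begin{theorem}[Soundness]\label{thm:main}
Apply any of the nine constructors, with disjoint transpositions in the case of
$\mathrm{DomPerm}$, to arguments of the required form.
\begin{enumerate}
\item[(i)] If all its ranking arguments are implicit rankings, the result is an
implicit ranking, or an implicit ranking for finite domains in the case of a
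finite-domain constructor.
\item[(ii)] If some of these arguments are only implicit rankings for finite
domains, the result is an implicit ranking for finite domains.
\end{enumerate}
\end{theorem}

The condition on free variables is evident from the formulas. Both parts
therefore follow once we solve the following problem for a single domain.
\emph{Fix a domain $\D$, finite if the constructor is finite-domain. Given
ranking functions on $\D$ for the ranking arguments, with values in an ordinal
$W$, find a ranking function on $\D$ for the result.} We define these functions
here and verify them in Appendix~\ref{app:proofs}. All their ranges are
well-orders by (F2).

\subsection{Base Constructors}

\begin{constructor}[Binary]
For a formula $\alpha(\vec x)$, the pair $\mathrm{Bin}(\alpha)$ has parameters
$\vec x$ and consists of
\[
\varphi_\le=(\alpha_0\to\alpha_1),\qquad
\varphi_<=\alpha_1\wedge\neg\alpha_0 .
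\]
\end{constructor}
We take $f(p)=1$ if $p\models\alpha$, and $f(p)=0$ otherwise.

Several constructors take a $\Sigma$-formula $\ell(\vec y,\vec y')$ that
compares tuples. The sentence $\order(\ell)$ says that $\ell_0$ and $\ell_1$
define the same relation on $\D^{|\vec y|}$, and that this relation is
asymmetric and transitive. For $p=(s,v)$, let $\prec^\ell_p$ be the relation
that $\ell$ defines in $s$ if it is a strict partial order, and the empty
relation otherwise. Thus $\prec^\ell_p$ is always a strict partial order, and
\begin{equation}\label{eq:order}
(p_0,p_1)\models\order(\ell)\ \Rightarrow\
{\prec^\ell_{p_0}}={\prec^\ell_{p_1}}=\text{the relation defined by }\ell_0 .
\end{equation}

\begin{constructor}[Position-in-Order]
For $\ell$ as above and terms $\vec t(\vec y)$ with $|\vec t|=|\vec y|$, the
pair $\mathrm{Pos}(\vec t,\ell)$ has parameters $\vec y$ and consists of
\[
\varphi_\le=\order(\ell)\wedge
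\bigl(\ell_0(\vec t_0,\vec t_1)\vee\vec t_0=\vec t_1\bigr),\qquad
\varphi_<=\order(\ell)\wedge\ell_0(\vec t_0,\vec t_1).
\]
\end{constructor}
We take $f(p)=h_{\prec^\ell_p}(\vec t^{\,p})$, where $\vec t^{\,p}$ is the value
of $\vec t$ in $p$.

\subsection{Constructors that Aggregate Finitely Many Rankings}
\label{sec:finite}

For each of the next five constructors we specify a finite set $Y$ and, for
every a-structure $p$, a labelling $a_p\colon Y\to W$ and a strict partial order
$\prec_p$ on $Y$. The ranking function is always
\begin{equation}\label{eq:rank}
f(p)=\word_{\prec_p}(a_p)\ \in W^{|Y|}.
\end{equation}
Here the arguments are $\Rk^i=(\varphi^i_\le,\varphi^i_<)$ for $i=1,\dots,m$,
with ranking functions $g_i$. They and the result have parameters $\vec x$.

\begin{constructor}[Pointwise]
The pair $\mathrm{PW}(\Rk^1,\dots,\Rk^m)$ consists of
\[
\textstyle\varphi_\le=\bigwedge_i\varphi^i_\le,\qquad
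\varphi_<=\varphi_\le\wedge\bigvee_i\varphi^i_< .
\]
\end{constructor}

\begin{constructor}[Lexicographic]
The pair $\mathrm{Lex}(\Rk^1,\dots,\Rk^m)$ consists of
\[
\textstyle\varphi_<=\bigvee_i\bigl(\varphi^i_<\wedge
\bigwedge_{j<i}\varphi^j_\le\bigr),\qquad
\varphi_\le=\varphi_<\vee\bigwedge_i\varphi^i_\le .
\]
\end{constructor}
For both we take $Y=\{1,\dots,m\}$ with its usual order, and $a_p(i)=g_i(p)$.
There is only one listing, so $f(p)=(g_1(p),\dots,g_m(p))$, as in~\cite{ls}.

\subsection{Constructors that Aggregate over the Domain}\label{sec:domain}

Now there is one ranking argument
$\Rk^\circ=(\varphi^\circ_\le,\varphi^\circ_<)$, with parameters
$\vec y\cdot\vec z$ and ranking function $g$. The result has parameters
$\vec z$. Since $\D$ is finite, we may take
\[
Y=\D^{|\vec y|},\qquad a_{(s,v)}(u)=g(s,u\cdot v).
\]
For ${\cmp}\in\{\le,<\}$, abbreviate
$\varphi^\circ_{\cmp}(\vec y\cdot\vec z_0,\ \vec y'\cdot\vec z_1)$ by
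$\varphi^\circ_{\cmp}[\vec y,\vec y']$. Because $g$ is a ranking function, all
$u,u'\in Y$ satisfy
\begin{equation}\label{eq:input}
(p_0,p_1)\models\varphi^\circ_{\cmp}[u,u']\ \Rightarrow\
a_{p_0}(u)\cmp a_{p_1}(u').
\end{equation}

\begin{constructor}[Domain-Pointwise]
The pair $\mathrm{DomPW}(\Rk^\circ,\vec y)$ consists of
\[
\varphi_\le=\forall\vec y.\,\varphi^\circ_\le[\vec y,\vec y],\qquad
\varphi_<=\varphi_\le\wedge\exists\vec y.\,\varphi^\circ_<[\vec y,\vec y].
\]
\end{constructor}

\begin{constructor}[Domain Permuted-Pointwise]\label{con:perm}
For $k\in\mathbb N$, the pair $\mathrm{DomPerm}(\Rk^\circ,\vec y,k)$ consists of
\begin{align*}
\varphi_\le&=\exists\vec c^1,\vec d^1,\dots,\vec c^k,\vec d^k.\
\bigl(\delta\wedge\forall\vec y.\,\varphi^\circ_\le[\vec y,\vec y_\sigma]\bigr),\\
\varphi_<&=\exists\vec c^1,\vec d^1,\dots,\vec c^k,\vec d^k.\
\bigl(\delta\wedge(\forall\vec y.\,\varphi^\circ_\le[\vec y,\vec y_\sigma])
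\wedge\exists\vec y.\,\varphi^\circ_<[\vec y,\vec y_\sigma]\bigr),
\end{align*}
where
\begin{align*}
\delta&=\textstyle\bigwedge_{i\ne j}\bigl(\vec c^i\ne\vec c^j\wedge
\vec d^i\ne\vec d^j\wedge\vec c^i\ne\vec d^j\bigr),\\
\vec y_\sigma&=\ite(\vec y=\vec c^1,\vec d^1,\ite(\vec y=\vec d^1,\vec c^1,
\dots\\
&\hspace{6em}\ite(\vec y=\vec c^k,\vec d^k,
\ite(\vec y=\vec d^k,\vec c^k,\vec y))\dots)).
\end{align*}
\end{constructor}
For both constructors we let $\prec_p$ be empty. Every permutation of $Y$ is
then an automorphism, and $f(p)$ is the sorted list of the input ranks.

\begin{constructor}[Domain-Lexicographic]
For a formula $\ell$ as above, the pair
$\mathrm{DomLex}(\Rk^\circ,\vec y,\ell)$ consists of
\begin{align*}
\varphi_\le&=\order(\ell)\wedge\forall\vec y.\,
\bigl(\varphi^\circ_\le[\vec y,\vec y]\vee\exists\vec y^*.\,
(\ell_0(\vec y^*,\vec y)\wedge\varphi^\circ_<[\vec y^*,\vec y^*])\bigr),\\
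\varphi_<&=\varphi_\le\wedge\exists\vec y.\,\varphi^\circ_<[\vec y,\vec y].
\end{align*}
\end{constructor}
Here we let $\prec_p$ be $\prec^\ell_p$. The formula $\varphi_\le$ then spells
out condition~\eqref{eq:star} with $\sigma$ the identity.

\begin{remark}
Finiteness of $\D$ is used only to make $\D^{|\vec y|}$ finite. In many-sorted
logic the same proof applies whenever the sorts of $\vec y$ are finite and the
ranking arguments have ranking functions. The other sorts may be infinite.
\end{remark}

\section{Related Work and Concluding Remarks}\label{sec:related}

Well-founded rankings, including ordinal ones, go back to Turing~\cite{turing}
and Floyd~\cite{floyd}. McMillan's relational rankings~\cite{mcmillan} are a
first-order precursor of implicit rankings, corresponding to
$\mathrm{DomPW}(\mathrm{Bin})$.

Our starting point is~\cite{ls}, to which the definition, the constructors and
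Theorem~\ref{thm:main} are due. Our functions for Bin, PW, Lex and Lin are
essentially the ones given there. Appendix~D of~\cite{ls} also anticipates the
use of totally ordered ranges. It sketches integer ranks on finite domains,
using positions for Pos, sums for the pointwise and permuted constructors, and
positional notation for the lexicographic ones. That sketch starts from bounded
integer ranks and carries the bounds along. It is written for total orders and
single variables, restrictions that its authors note can be lifted. It yields
bounds on running time, which we do not pursue, but it does not cover unbounded
input ranks. Least words need neither bounds nor arithmetic, and replace sums
and positional notation by one operation.

Lotan, Elad, Padon and Shoham~\cite{timers} extend the constructors to infinite
domains by attaching soundness conditions to implicit rankings. Their soundness
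theorem concerns that extended notion, and we do not reprove it.

The ingredients of Lemma~\ref{lem:word} are familiar. Comparing increasingly
sorted tuples lexicographically gives the leximin order~\cite{moulin}, while
sorting decreasingly gives the multiset order of Dershowitz and Manna~\cite{dm}
over a total order. Choosing the least word among the linearizations of a
labelled partial order is the idea behind the lexicographic normal form of
Anisimov and Knuth~\cite{ak}. Proving a product order well-founded by extending
it to a lexicographic order is a standard device, used for example in
mathlib~\cite{mathlib}. Our contribution is the observation that the least word
is a ranking function for the pointwise, permuted and lexicographic constructors
alike, so that none of them needs a well-foundedness proof of its own.

\appendix

\section{The Two Linear Sum Constructors}\label{app:lin}

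These constructors, from~\cite[Appendix~B]{ls}, select one index and compare
input ranks only at that index. As before, $\cmp$ ranges over $\le$ and $<$.

\begin{constructor}[Linear Sum]
Take $\Rk^1,\dots,\Rk^m$ as in Section~\ref{sec:finite} and formulas
$\alpha^1(\vec x),\dots,\alpha^m(\vec x)$. Put
$\beta^i=\alpha^i\wedge\bigwedge_{j<i}\neg\alpha^j$. The result of
$\mathrm{Lin}$ has parameters $\vec x$ and consists of
\[
\textstyle\varphi_{\cmp}=
\bigvee_i\bigl(\varphi^i_{\cmp}\wedge\beta^i_0\wedge\beta^i_1\bigr)\vee
\bigvee_{i<j}\bigl(\beta^i_0\wedge\beta^j_1\bigr).
\]
\end{constructor}
Use $Y$, $a_p$ and $\prec_p$ as for Lex, and say that $p$ \emph{selects} $i$ if
$p\models\beta^i$.

\begin{constructor}[Domain Linear Sum]
Take $\Rk^\circ$ and $\ell$ as in Section~\ref{sec:domain} and a formula
$\alpha(\vec y\cdot\vec z)$. Put
\[
\beta(\vec y\cdot\vec z)=\alpha(\vec y\cdot\vec z)\wedge\forall\vec y'.\,
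\bigl(\ell(\vec y,\vec y')\vee\vec y=\vec y'\vee
\neg\alpha(\vec y'\cdot\vec z)\bigr).
\]
The result of $\mathrm{DomLin}$ has parameters $\vec z$ and consists of
\begin{align*}
\varphi_{\cmp}=\order(\ell)\wedge\Bigl(
&\exists\vec y.\,\bigl(\varphi^\circ_{\cmp}[\vec y,\vec y]\wedge
\beta_0(\vec y\cdot\vec z_0)\wedge\beta_1(\vec y\cdot\vec z_1)\bigr)\\
{}\vee{}&\exists\vec y,\vec y'.\,\bigl(\ell_0(\vec y,\vec y')\wedge
\beta_0(\vec y\cdot\vec z_0)\wedge\beta_1(\vec y'\cdot\vec z_1)\bigr)\Bigr).
\end{align*}
\end{constructor}
Use $Y$, $a_p$ and $\prec_p$ as for DomLex, and say that $p=(s,v)$
\emph{selects} $u$ if $(s,u\cdot v)\models\beta$.

For both constructors we take
$f(p)=(h_{\prec_p}(u),a_p(u))\in\mathbb N\times W$ if $p$ selects exactly one
index $u$, and $f(p)=(0,0)$ otherwise.

\section{Proofs of Soundness}\label{app:proofs}

The following three claims prove Theorem~\ref{thm:main}. In each proof,
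$(p_0,p_1)$ is a pair that satisfies $\varphi_{\cmp}$, and we show
$f(p_0)\cmp f(p_1)$.

\begin{claim}
The functions given for Bin and Pos are ranking functions.
\end{claim}
\begin{proof}
For Bin, $\varphi_\le$ excludes $(f(p_0),f(p_1))=(1,0)$, and $\varphi_<$ forces
this pair to be $(0,1)$. For Pos, both a-structures use the same order $\prec$
by~\eqref{eq:order}. Either $\vec t^{\,p_0}\prec\vec t^{\,p_1}$, and then
$f(p_0)<f(p_1)$ by (F3), or $\cmp$ is $\le$ and the two tuples are equal, and
then $f(p_0)=f(p_1)$. \qed
\end{proof}

\begin{claim}
The function~\eqref{eq:rank} is a ranking function for PW, Lex, DomPW, DomPerm
and DomLex.
\end{claim}
\begin{proof}
The orders $\prec_{p_0}$ and $\prec_{p_1}$ coincide, by~\eqref{eq:order} for
DomLex and by definition otherwise. We apply Lemma~\ref{lem:word} to
$a=a_{p_0}$ and $b=a_{p_1}$, with $\sigma$ the identity except for DomPerm.
Condition~\eqref{eq:star} holds as follows.
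\begin{itemize}
\item For PW and DomPW, the formula gives $a(y)\le b(y)$ for every $y$.
\item For Lex, either $a(j)\le b(j)$ for all $j$, or some $i$ has $a(i)<b(i)$
and $a(j)\le b(j)$ for all $j<i$. In the latter case the indices $j\le i$
satisfy the first alternative, and the indices $j>i$ satisfy the second with
$y^*=i$.
\item For DomPerm, fix witnesses $\vec c^i,\vec d^i$ for $\varphi_{\cmp}$. By
$\delta$, the sets $\{\vec c^i,\vec d^i\}$ are pairwise disjoint. The map
$\sigma$ defined by the term $\vec y_\sigma$ therefore exchanges $\vec c^i$ with
$\vec d^i$ for each $i$ and fixes all other tuples. It is a permutation, hence
an automorphism of the empty order. By~\eqref{eq:input},
$a(y)\le b(\sigma y)$ for every $y$.
\item For DomLex, \eqref{eq:order} and~\eqref{eq:input} turn the second conjunct
of $\varphi_\le$ into~\eqref{eq:star}.
\end{itemize}
In all five cases $\varphi_<$ also supplies an index $y$ with
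$a(y)<b(\sigma y)$. The lemma gives $f(p_0)\cmp f(p_1)$. \qed
\end{proof}

\begin{claim}
The function given for Lin and DomLin is a ranking function.
\end{claim}
\begin{proof}
Again $p_0$ and $p_1$ use the same order $\prec$. Each selects at most one
index. For Lin, this is because the $\beta^i$ are mutually exclusive. For
DomLin, two distinct selected indices would precede each other, contradicting
$\order(\ell)$. The formula $\varphi_{\cmp}$ implies that $p_0$ and $p_1$ do
select indices $u_0$ and $u_1$, and that either $u_0\prec u_1$, or $u_0=u_1$
and $a_{p_0}(u_0)\cmp a_{p_1}(u_1)$. In the first case $f(p_0)$ has the smaller
first entry, by (F3). In the second case the first entries agree and the second
entries are related by $\cmp$. \qed
\end{proof}

\section{Disjointness of Transpositions}\label{app:disjoint}

The condition $\delta$ in Constructor~\ref{con:perm} ranges over all $i\ne j$,
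as does the text that introduces this constructor in~\cite[Section~5.3]{ls}.
The displayed formula there, and the accompanying claim
in~\cite[Appendix~C]{ls}, range only over $i<j$. The two versions agree for
$k\le1$. For $k=2$ the displayed version allows $\vec d^1=\vec c^2$, and it is
unsound.

\begin{example}
Consider $\mathrm{DomPerm}(\mathrm{Bin}(r(y)),y,2)$ for a unary relation symbol
$r$. Let $s$ have domain $\{1,2,3\}$ and interpret $r$ as $\{1,2\}$. The
witnesses $(c^1,d^1)=(1,2)$ and $(c^2,d^2)=(2,3)$ satisfy the three
disequalities for $i<j$. The term $y_\sigma$ maps $1,2,3$ to $2,1,2$. Thus
$r(y_\sigma)$ holds for every $y$, while $r(3)$ fails. With the weaker
condition, $(s,s)$ therefore satisfies $\varphi_<$, and a ranking function would
have to satisfy $f(s)<f(s)$.
\end{example}

Theorem~1 of~\cite{ls} must therefore be read with the condition stated in the
text of that paper, which is the version proved here.

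\end{document}
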